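\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\ddt}{\frac{d}{dt}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\title{A Short Stability Proof for Appointed-Time Fault-Tolerant Control of Flexible Hypersonic Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the stability theorem of Zhao and Hao for flexible air-breathing hypersonic vehicles (FAHVs) with unmeasurable states and actuator faults. Their controller and working hypotheses are kept: the flight stays in a compact cruising envelope, the lumped disturbances and the rates of the virtual controls are bounded, and the scaled initial errors lie inside the performance bounds. Firstly, the eight error equations are written in one scalar form, in which every feedback term has the sign of its error. Then, one elementary lemma is applied along the resulting cascade. This gives prescribed performance, appointed-time accuracy and fixed-time convergence to an explicit box. The same lemma bounds the neural network observer. No composite Lyapunov function or approximation theorem is used, and the gains only have to be positive.
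\end{abstract}

\section{Introduction}
A hypersonic vehicle in cruise has to meet transient specifications despite uncertain aerodynamics, poorly measured angles and actuator faults. Common tools for this task are prescribed performance control \cite{BR08}, dynamic surface control \cite{SHYG} and fixed-time stabilization \cite{P}. Zhao and Hao \cite{ZH} combine them with a neural network observer and a scaling of the tracking errors, which frees the performance functions from the initial errors. Their main result, \cite[Theorem 2]{ZH}, is derived by adding eight quadratic functions and splitting the cross terms with Young's inequality. That route needs four quoted lemmas, a convergence theorem for the observer and eight inequalities on the gains.

Interconnected systems can also be studied one subsystem at a time. This is the viewpoint of input-to-state stability \cite{S} and of small-gain theory \cite{JTP}, of which a fixed-time version is given in \cite{TKP}. Closest to the present argument, Sharma, Paul and Janardhanan \cite{SPJ} add settling times along nested sliding surfaces of a flexible manipulator, with a Lyapunov estimate for each surface. The expression of a settling time as an integral appears in \cite{LLC}. Bounding the errors on a maximal interval of existence, to show that a performance boundary is never reached, comes from \cite{IRS,BR14}. These ideas are borrowed here, but no theorem from these papers is invoked.

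This paper applies them to the closed loop of \cite{ZH}. Under the hypotheses used there (Assumptions 1--3 below), the error equations form a cascade of depth four. In each equation the linear feedback term absorbs the input, and the nonlinear terms set the convergence time. The singular factor created by the performance boundary multiplies the input and the linear term alike, so it never has to be estimated.

The contributions are the following. Firstly, all three conclusions of \cite[Theorem 2]{ZH} are derived from one scalar lemma, for arbitrary positive gains. Then, the bound on the observer error that the theorem needs is obtained from the same lemma. Finally, a supplement shows that the part of the lumped disturbances that contains the control input need not be assumed bounded, if the velocity command has a bounded rate. The bound on the rates of the virtual controls remains a hypothesis, as it is in \cite{ZH}.

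\section{Problem Formulation}

\subsection{The longitudinal dynamics of FAHV}
The velocity $V$, altitude $h$, flight path angle $\gamma$, pitch angle $\theta$, pitch rate $Q$ and flexible modes $\eta_1,\eta_2,\eta_3$ obey
\begin{equation}\label{plant}
\begin{gathered}
\dot V=g_V\Phi+f_V+d_V,\qquad \dot h=g_h\gamma,\qquad \dot\gamma=g_\gamma\theta+f_\gamma+d_\gamma,\\
\dot\theta=Q+d_\theta,\qquad \dot Q=g_Q\delta_e+f_Q+d_Q,\qquad
\ddot\eta_i=-2\zeta_i\omega_i\dot\eta_i-\omega_i^2\eta_i+N_i .
\end{gathered}
\end{equation}
Here $\Phi,\delta_e$ are the inputs, the $d_i$ are disturbances, and $g_\theta=1$, $f_\theta=0$ as in \cite[Eq.~(28)]{ZH}. Right-hand sides are continuous in the state and piecewise continuous in time. Throughout, a maximal closed-loop solution on $[0,t^*)$ is fixed, and the assumptions refer to this solution.

\head{Assumption 1.} The flight state, including the estimate $\hat\gamma$ below, stays in a compact cruising envelope. Near this set the model is defined, $f_i,g_i$ are continuous functions of the flight state, $g_i\ne0$, $V>0$ and $|\hat\gamma|<\pi/2$.
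\medskip

This spells out the setting of Assumptions 1 and 3 and Lemma 4 of \cite{ZH}. The estimates in Theorem 2 use only the resulting bounds $|g_h|\le\bar g_h$ and $|g_\gamma|\le\bar g_\gamma$. Compactness serves there only to continue the solution.

\head{Lemma 1.} Let $x$ be a locally absolutely continuous scalar function on an interval starting at $t_0$. Let $R\ge0$, and let $\psi\ge0$ be continuous on $(R,\infty)$. Suppose that
\[
\ddt|x|\le-\psi(|x|)\qquad\text{for almost every $t$ with }|x(t)|>R .
\]
Then (a) $|x(t)|\le\max\{R,|x(t_0)|\}$, and (b) if $\psi>0$, then $|x(t)|\le R$ whenever $t-t_0\ge\int_R^\infty ds/\psi(s)$.

\head{Proof:} The function $\max\{|x|,R\}$ has a nonpositive derivative almost everywhere, so it is nonincreasing. This gives (a). It also shows that if $|x(t)|>R$, then $|x|>R$ on $[t_0,t]$. Dividing by $\psi(|x|)$ and integrating then gives $t-t_0\le\int_{|x(t)|}^{|x(t_0)|}ds/\psi(s)<\int_R^\infty ds/\psi(s)$, which proves (b).\eop

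\subsection{Reconstruction of the unmeasurable states}
The flight path angle is estimated by $\hat\gamma=\arcsin(\chi_h/V)$. The two state observers of \cite{ZH} are
\begin{equation}\label{track}
\begin{aligned}
\dot{\hat h}&=\chi_h, &\dot\chi_h&=-d_h^2\,[\sig_1(\hat h-h)+\sig_2(\chi_h/d_h)],\\
\dot s_1&=s_2, &\dot s_2&=-d^2\,[\sig_1(s_1-\hat\gamma)+\sig_2(s_2/d)],
\end{aligned}
\end{equation}
with constants $d_h,d>0$ and bounded sigmoid functions $\sig_1,\sig_2$. The only property needed below is that $\dot\chi_h$ and $\dot s_2$ are bounded.

\subsection{Actuator fault models}
The actuators deliver $\Phi=\lambda_V\Phi_d+f_\Phi$ and $\delta_e=\lambda_Q\delta_{ed}+f_\delta$. Here $\Phi_d,\delta_{ed}$ are the commands, $f_\Phi,f_\delta$ are biases, and $\lambda_V,\lambda_Q\in[\lambda_0,1]$ for some $\lambda_0>0$. With $u_V=g_V\Phi_d$ and $u_Q=g_Q\delta_{ed}$, the design model \cite[Eq.~(4)]{ZH} reads
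\begin{equation}\label{model}
\begin{gathered}
\dot V=u_V+f_V+D_V,\qquad \dot h=g_h\hat\gamma+D_h,\qquad \dot{\hat\gamma}=g_\gamma\theta+f_\gamma+D_\gamma,\\
\dot\theta=Q+D_\theta,\qquad \dot Q=u_Q+f_Q+D_Q .
\end{gathered}
\end{equation}
The lumped disturbances $D_i$ collect the $d_i$, the faults and the effect of replacing $\gamma$ by $\hat\gamma$.

\head{Assumption 2.} There are constants $\bar D_i$ with $|D_i|\le\bar D_i$ for $i=V,h,\gamma,\theta,Q$.
\medskip

In \cite{ZH} this hypothesis enters through Assumption 2 and the first line of the proof of Theorem 1, where each lumped disturbance is written as a fixed Gaussian network plus a bounded remainder. Section 4.2 weakens it.

\subsection{Error transformation function}
Let $e_V=V-V_d$ and $e_h=h-h_d$, where $V_d,h_d$ are $C^1$ commands. For $i=V,h$, choose times $0<T_{pi}<T_{si}$ and a positive, continuous, piecewise $C^1$ performance function $\rho_i$ that equals a given value $\rho_{i\infty}$ for $t\ge T_{si}$. The scaling function is
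\[
\varphi_i(t)=1-(1-\beta_i)\left(\frac{2(T_{pi}-t)}{T_{pi}(e^{\mu t/T_{pi}}+1)-t}\right)^{\alpha}\quad(t\le T_{pi}),
\qquad \varphi_i(t)=1\quad(t>T_{pi}),
\]
where $0<\beta_i<1$, $\alpha>1$ and $\mu>0$. The fraction lies in $[0,1]$, so $\varphi_i(0)=\beta_i\le\varphi_i\le1$, and $\varphi_i$ is $C^1$. Put
\[
\xi_i=\frac{\varphi_ie_i}{\rho_i},\qquad \varepsilon_i=\ln\frac{1+\xi_i}{1-\xi_i},\qquad
b_i=\rho_i(1-\xi_i^2),\qquad a_i=\frac{2\varphi_i}{b_i}.
\]
The controller is defined where $|\xi_V|,|\xi_h|<1$. In this region $a_i>0$, and the chain rule gives
\begin{equation}\label{eps}
\dot\varepsilon_i=a_i\Big(\dot e_i-\frac{\dot\rho_i}{\rho_i}e_i+\frac{\dot\varphi_i}{\varphi_i}e_i\Big),
\qquad\text{where}\quad
\Big|\frac{\dot\varphi_i}{\varphi_i}e_i\Big|\le B_i:=\max_{0\le t\le T_{pi}}\frac{\rho_i|\dot\varphi_i|}{\varphi_i^2}.
\end{equation}

\subsection{Neural network observer}
Write a row of \eqref{model} as $\dot x_i=F_i+D_i$, and let $\langle s\rangle^p=|s|^p\operatorname{sgn}s$. The observer for this row is
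\begin{equation}\label{obs}
\begin{gathered}
\dot z_i=F_i+\hat D_i-L_{i1}\langle\tilde z_i\rangle^{q}-L_{i2}\langle\tilde z_i\rangle^{p}-L_{i3}\tilde z_i,\qquad \tilde z_i=z_i-x_i,\\
\dot{\hat W}_i=\Gamma_i(\tilde z_i\phi-k\hat W_i),\qquad \hat D_i=\hat W_i^T\phi .
\end{gathered}
\end{equation}
The gains are positive, $0<q<1<p$, and $\phi$ is a vector of Gaussian functions, hence bounded. Put $E_i=D_i-\hat D_i$. Below, $\|\cdot\|_t$ is the supremum norm on $[0,t]$, and $C$ denotes constants that do not depend on $t<t^*$.

\head{Theorem 1.} For some $C$ depending only on the parameters of \eqref{obs} and on $\tilde z_i(0),\hat W_i(0)$,
\begin{equation}\label{gain}
\|\tilde z_i\|_t+\|\hat W_i\|_t+\|\hat D_i\|_t\le C\big(1+\|D_i\|_t^{1/p}\big).
\end{equation}
Under Assumption 2 these signals are therefore bounded, and $|E_i|\le\bar E_i$ for some constant $\bar E_i$.

\head{Proof:} Let $Z=\|\tilde z_i\|_t$. The weight law is an exponentially stable linear system driven by $\tilde z_i\phi$, so $\|\hat W_i\|_t+\|\hat D_i\|_t\le C(1+Z)$. Moreover $\ddt|\tilde z_i|\le|E_i|-L_{i2}|\tilde z_i|^p$. Lemma 1(a) on $[0,t]$, with $\psi=0$, gives
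\[
Z^p\le\max\{|\tilde z_i(0)|^p,\ \|E_i\|_t/L_{i2}\}\le C(1+Z+\|D_i\|_t).
\]
Since $p>1$, the term $CZ$ is at most $Z^p/2$ plus a constant, and \eqref{gain} follows.\eop

This proof works for either sign of $\tilde z_i\phi$ in the weight law. With the sign printed in \cite{ZH}, the two cross terms of the Lyapunov function used there add up instead of cancelling. Smallness of $E_i$ is not claimed here. The main theorem uses only its boundedness, both below and in \cite{ZH}.

\section{Main Results}
The laws below are Eqs.~(14), (16), (20), (25), (31) and (34) of \cite{ZH}, with their feedback terms grouped. Each index $j\in\{V,h,\gamma,\theta,Q,1,2,3\}$ has positive parameters $k_{j1},k_{j2},k_{j3},l_j$, and
\[
S_j(s)=k_{j2}s^r+k_{j3}\tanh(s/l_j),\qquad r>1\text{ an odd integer}.
\]

\subsection{Velocity controller}
For $i=V,h$ and constants $m_i,n_i>0$, let
\begin{equation}\label{Kb}
K_i=k_{i1}\varepsilon_i+b_iS_i(\varepsilon_i)+(m_ie_i^2+n_i\varphi_i)\,\varepsilon_i/b_i .
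\end{equation}
In the notation of \cite{ZH}, $m_V=k_{v4}\varphi_m^2/\lambda_{v1}$, $n_V=1/\lambda_{v2}$, $m_h=k_{h4}\varphi_{2m}^2/\lambda_{h1}$ and $n_h=1/\lambda_{h2}+1/\lambda_{h3}+1/\lambda_{h4}$. The velocity controller is
\begin{equation}\label{uV}
u_V=-K_V-f_V-\hat D_V+\dot V_d+\dot\rho_Ve_V/\rho_V .
\end{equation}

\subsection{Altitude controller}
The virtual controls $\bar\gamma,\bar\theta,\bar Q$ have filtered versions $x_{1d},x_{2d},x_{3d}$. The associated errors are
\[
(e_\gamma,e_\theta,e_Q)=(\hat\gamma-x_{1d},\ \theta-x_{2d},\ Q-x_{3d}),\qquad
(y_1,y_2,y_3)=(x_{1d}-\bar\gamma,\ x_{2d}-\bar\theta,\ x_{3d}-\bar Q).
\]
Their feedback terms are
\begin{equation}\label{Kp}
K_j=k_{j1}e_j+S_j(e_j)\quad(j=\gamma,\theta,Q),\qquad K_j=k_{j1}y_j+S_j(y_j)\quad(j=1,2,3),
\end{equation}
where $k_{j1}=k_{j2}=k_{j3}=1/\tau_j$ for $j=1,2,3$. The filters are $\dot x_{jd}=-K_j$, and the control laws are
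\begin{equation}\label{uh}
\begin{aligned}
g_h\bar\gamma&=-K_h+\dot h_d+\dot\rho_he_h/\rho_h, &\qquad g_\gamma\bar\theta&=-K_\gamma-f_\gamma-\hat D_\gamma+\dot x_{1d},\\
\bar Q&=-K_\theta-\hat D_\theta+\dot x_{2d}, & u_Q&=-K_Q-f_Q-\hat D_Q+\dot x_{3d}.
\end{aligned}
\end{equation}

\head{Assumption 3.} The signals $\bar\gamma,\bar\theta,\bar Q$ are Lipschitz in time, with constants $M_1,M_2,M_3$.
\medskip

This is the hypothesis stated after Eq.~(16) of \cite{ZH}. It is a strong one, since it concerns closed-loop signals and $\bar\gamma$ is singular at the performance boundary. It is not derived there or here.

\subsection{Stability analysis}
Insert \eqref{uV} and \eqref{uh} into \eqref{model} and \eqref{eps}, using $\hat\gamma=e_\gamma+y_1+\bar\gamma$, $\theta=e_\theta+y_2+\bar\theta$ and $Q=e_Q+y_3+\bar Q$. Each component of the error vector $X=(\varepsilon_V,\varepsilon_h,e_\gamma,e_\theta,e_Q,y_1,y_2,y_3)$ then satisfies
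\begin{equation}\label{form}
\dot X_j=a_j\,(w_j-K_j),
\end{equation}
where $a_j=1$ for $j\ne V,h$ and the inputs $w_j$ are as follows.
\begin{center}
\begin{tabular}{clll}
\toprule
Level & Error $X_j$ & Input $w_j$ & Constant $\bar w_j$\\
\midrule
1 & $y_1,\ y_2,\ y_3$ & $-\dot{\bar\gamma},\ -\dot{\bar\theta},\ -\dot{\bar Q}$ & $M_1,\ M_2,\ M_3$\\
1 & $\varepsilon_V$ & $E_V+\dot\varphi_Ve_V/\varphi_V$ & $\bar E_V+B_V$\\
1 & $e_Q$ & $E_Q$ & $\bar E_Q$\\
2 & $e_\theta$ & $e_Q+y_3+E_\theta$ & $R_Q+R_3+\bar E_\theta$\\
3 & $e_\gamma$ & $g_\gamma(e_\theta+y_2)+E_\gamma$ & $\bar g_\gamma(R_\theta+R_2)+\bar E_\gamma$\\
4 & $\varepsilon_h$ & $g_h(e_\gamma+y_1)+D_h+\dot\varphi_he_h/\varphi_h$ & $\bar g_h(R_\gamma+R_1)+\bar D_h+B_h$\\
\bottomrule
\end{tabular}
\end{center}
Let $\psi=\min\{2\beta_VS_V,\,2\beta_hS_h,\,S_\gamma,S_\theta,S_Q,S_1,S_2,S_3\}$ on $(0,\infty)$. For a tolerance $\sigma>0$, define
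\begin{equation}\label{RT}
R_j=\max\Big\{\sigma,\ \frac{\bar w_j}{k_{j1}}\Big\},\qquad T=4\int_\sigma^\infty\frac{ds}{\psi(s)},
\end{equation}
where $\bar w_j$ and $R_j$ are computed from the top of the table downwards. The time $T$ is finite because $r>1$, and it depends only on $\sigma$ and the design parameters.

\head{Theorem 2.} Consider the vehicle \eqref{plant} with the faults of Section 2.3, the observers \eqref{track} and \eqref{obs}, and the controllers \eqref{uV} and \eqref{uh} with their filters. Let the gains be any positive numbers. Given any $\rho_i(0)>0$ and any initial errors, take $\beta_i$ so that $\beta_i|e_i(0)|<\rho_i(0)$ for $i=V,h$. Then every maximal solution satisfying Assumptions 1--3 exists for all $t\ge0$, and:
\begin{enumerate}
\item For $i=V,h$, one has $|e_i|<\rho_i/\varphi_i$ at all times. Thus $|e_i(t)|<\rho_i(t)$ for $t\ge T_{pi}$, even if $|e_i(0)|>\rho_i(0)$.
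\item For $i=V,h$, one has $|e_i(t)|<\rho_{i\infty}$ for $t\ge T_{si}$.
\item The vector $X$ is bounded. For every $\sigma>0$, one has $|X_j(t)|\le R_j$ for all $j$ and all $t\ge T$.
\end{enumerate}

These are the three conclusions of \cite[Theorem 2]{ZH}, whose proof identifies the signals in the third one as this same vector $X$. The condition on $\beta_i$, also imposed there, says that the controller is defined at $t=0$.

\head{Proof:} Every term of $K_j$ in \eqref{Kb} and \eqref{Kp} has the sign of $X_j$ or vanishes, and $a_ib_i=2\varphi_i\ge2\beta_i$ for $i=V,h$. Hence \eqref{form} gives, almost everywhere on $\{X_j\ne0\}$,
\begin{equation}\label{key}
\ddt|X_j|\le a_j\big(|w_j|-k_{j1}|X_j|\big)-\psi(|X_j|).
\end{equation}
Since $a_j>0$, Lemma 1 applies to $X_j$ with threshold $R$ on any interval where $|w_j|\le k_{j1}R$.

We claim that each error of level $n$ is bounded on $[0,t^*)$ and satisfies $|X_j|\le R_j$ for $nT/4\le t<t^*$. Suppose this holds at all lower levels, which is vacuous for $n=1$. By the table, \eqref{eps}, Theorem 1 and Assumptions 1--3, the input $w_j$ is bounded on $[0,t^*)$, and $|w_j|\le\bar w_j\le k_{j1}R_j$ from time $(n-1)T/4$ on. The first fact and Lemma 1(a) show that $X_j$ is bounded. The second fact and Lemma 1(b) give $|X_j|\le R_j$ after a further time $\int_{R_j}^\infty ds/\psi(s)\le T/4$. The claim follows by induction.

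In particular, $|\xi_i|=\tanh(|\varepsilon_i|/2)$ stays away from $1$. The flight state stays in the envelope, and each $x_{jd}$ differs from a flight state by a component of $X$. The states of \eqref{obs} are bounded by Theorem 1, and those of \eqref{track} grow at most quadratically. If $t^*$ were finite, the solution would thus remain in a compact subset of its domain and could be continued. So $t^*=\infty$, and the claim gives conclusion 3. Conclusions 1 and 2 restate $|\xi_i|<1$, because $\varphi_i=1$ from $T_{pi}$ on and $\rho_i=\rho_{i\infty}$ from $T_{si}>T_{pi}$ on.\eop

\section{Discussion}
Nothing in this section is needed for the proof above.

\subsection{Gains, residual set and convergence time}
\noindent\textbf{Gains.} The estimate \cite[Eq.~(38)]{ZH} requires, among other conditions, $k_{\gamma1}\ge\lambda_{h2}g_h^2/2$. The simulation in \cite{ZH} takes $k_{\gamma1}=0.5$ and $\lambda_{h2}=1$. This would force $|g_h|\le1$, whereas $g_h\approx V>7000$ ft/s. Theorem 2 admits these gains.

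\head{Residual set.} All radii equal the tolerance $\sigma$ once $k_{j1}\ge\bar w_j/\sigma$ for every $j$. For given bounds $\bar E_i,\bar D_h,M_j$, the box can therefore be made arbitrarily small. These bounds refer to the solution and may change with the gains or the initial state. The same is true of the bounds that determine the residual ball in \cite[Eq.~(41)]{ZH}, which the box replaces.

The other gains can also be used to shrink the box. Each $K_j$ contains a term $\nu_ja_jX_j$, with $\nu_j=n_j/2$ for $j=V,h$ and $\nu_j=k_{j1}$ otherwise. Completing the square in $a_jX_j$ gives $X_j\dot X_j\le w_j^2/(4\nu_j)-|X_j|\psi(|X_j|)$. The same induction, with $\psi/2$ and $2T$ in place of $\psi$ and $T$, thus works for any radii $R_j\ge\sigma$ with $R_j\psi(R_j)\ge\bar w_j^2/(2\nu_j)$.

\head{Convergence time.} For $n=2,3$, let $\kappa_n$ be the least of $2\beta_Vk_{Vn}$, $2\beta_hk_{hn}$ and the other six gains $k_{jn}$. If $\sigma\ge\max_jl_j$, then $\psi(s)\ge\kappa_2s^r+\frac34\kappa_3$ for $s\ge\sigma$, because $\tanh1>\frac34$. Splitting the integral in \eqref{RT} at $s=1$ gives
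\[
T\le\frac{16}{3\kappa_3}+\frac{4}{(r-1)\kappa_2},
\]
which has the form of \cite[Eq.~(40)]{ZH} with different numerical factors. Both bounds grow as $\beta_i\to0$. However, the induction can be started at time $\max_iT_{pi}$, after which $\varphi_i=1$. Conclusion 3 then holds from time $\max_iT_{pi}+T$ on, with $B_i=0$ in the table and $\beta_i=1$ in $\psi$.

The observer errors also settle in fixed time. Lemma 1(b) with $\psi(s)=L_{i1}s^q+L_{i2}s^p$ gives $|\tilde z_i|\le\bar E_i/L_{i3}$ for $t\ge\frac1{L_{i1}(1-q)}+\frac1{L_{i2}(p-1)}$.

\subsection{Disturbances that contain the input}
After a loss of effectiveness, $D_V$ and $D_Q$ depend on the control. Indeed,
\[
D_i=D_i^0+(\lambda_i-1)u_i,\qquad i=V,Q,
\]
where $D_i^0$ collects $d_i$, the bias and the reconstruction error. The sublinear estimate \eqref{gain} closes this loop by a small-gain argument in the spirit of \cite{JTP}.

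\head{Proposition 1.} Let Assumptions 1 and 3 hold, and let $\dot V_d$, $D_V^0$ and $D_Q^0$ be bounded. Then $u_V,u_Q,D_V,D_Q$ and $D_\gamma$ are bounded. In this case Theorem 2 needs Assumption 2 only for $D_h$ and $D_\theta$.

\head{Proof:} By \eqref{key} and Assumption 3, $y_3$ is bounded, and so is $\dot x_{3d}=-K_3$. Also $|e_V|<\rho_V/\beta_V$. For $i=V,Q$, the sum $u_i+K_i+\hat D_i$ is therefore bounded, and \eqref{form} becomes
\[
\dot X_i=a_i(v_i-\lambda_iK_i)\qquad\text{with}\quad\|v_i\|_t\le C(1+\|\hat D_i\|_t).
\]
Let $H_Q(s)=k_{Q1}s+S_Q(s)$ and $H_V(s)=s\cosh^2(s/2)$, both increasing bijections of $[0,\infty)$. Then $C^{-1}H_i(|X_i|)\le|K_i|\le CH_i(|X_i|)$. For $i=V$ this follows from \eqref{Kb}, because $b_V=\rho_V/\cosh^2(\varepsilon_V/2)$, $e_V$ is bounded, and $\rho_V,\varphi_V$ lie between positive constants.

As $\lambda_i\ge\lambda_0$, Lemma 1(a) on $[0,t]$ gives $H_i(\|X_i\|_t)\le\max\{H_i(|X_i(0)|),\,C\|v_i\|_t\}$. Hence $\|K_i\|_t$ and $\|u_i\|_t$ are at most $C(1+\|\hat D_i\|_t)$. By \eqref{gain},
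\[
\|u_i\|_t+\|D_i\|_t\le C\big(1+\|D_i\|_t^{1/p}\big).
\]
Since $p>1$, both $D_i$ and $u_i$ are bounded. Then $\dot V$ is bounded, and so is $\dot{\hat\gamma}=(\dot\chi_h-\dot V\sin\hat\gamma)/(V\cos\hat\gamma)$. This bounds $D_\gamma=\dot{\hat\gamma}-g_\gamma\theta-f_\gamma$.\eop

\section{Conclusion}
For flight in a compact envelope, with bounded lumped disturbances and bounded rates of the virtual controls, the stability theorem of Zhao and Hao follows from the sign inequality \eqref{key} and an induction over four levels. The gains need only be positive, and the residual set and the convergence time are explicit. Deriving the rate bounds from the initial data is a separate question, which is not addressed here.

\end{document}
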